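\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\midp}{mid}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{On the exact rate of strong consistency of the spatial-type median for random intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample $d_\theta$-median of a random interval is known to converge almost surely to the population $d_\theta$-median when the latter is unique. We find the exact speed of this convergence for every random interval, with no assumption on moments, densities, atoms or uniqueness. It is the radius of a population quantile region whose order is given by the law of the iterated logarithm. The result holds for the spatial median in any finite dimension, and a version of it holds in Hilbert spaces under a tightness condition.
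\end{abstract}

\section{Introduction}

Many observations are recorded as ranges instead of single numbers. Daily temperature spans, income brackets and tolerance limits are familiar examples. Such data are modelled by random intervals, whose distributions are often far from smooth. Rounding creates atoms, and a fixed width or a fixed endpoint confines the observations to a line in the space of intervals.

A robust summary of the location of a random interval is the $d_\theta$-median, which minimizes the mean distance to the data in the metric of Bertoluzza \emph{et al.} (1995). It is a spatial median in suitable coordinates. Sinova and Van Aelst (2015) checked the conditions of Huber (1967) and so proved that its sample version is strongly consistent whenever the population median exists and is unique. Consistency is also known in infinite dimensions and for sets of medians (see Kemperman 1987; Romon 2022; Sch\"otz 2022; Jaffe 2024).

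Work on the speed of convergence has followed two lines. The first gives exact asymptotics, such as Bahadur representations, normal limits and laws of the iterated logarithm, when the population criterion has a Hessian at the median (e.g.\ Niemiro 1992; He and Wang 1995; Chaudhuri 1996; Koltchinskii 1997; Chakraborty and Chaudhuri 2014; Romon 2022). This excludes distributions with an atom at the median, and those with too much mass near it. The second gives upper bounds (e.g.\ Brunel \emph{et al.} 2019; Minsker and Strawn 2023). In particular, Sch\"otz (2025) obtains a mean squared error of order $1/n$ for every non-collinear distribution on a Hilbert space with a moment of some positive order. Such bounds need not have the right order. Faster convergence in probability is studied by Sch\"otz (2025) for power means under small ball conditions, and by Brunel (2025) for criteria that are not differentiable at their minimum. On the real line, the quantile transformation gives the almost sure rate of the median for all distributions at once. To our knowledge, no such result is available in dimension two or more.

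This paper provides one. We attach to each distribution a function $\rho$, the radius of an explicit quantile region. With
$$a_n=\sqrt{2\log\log n/n},$$
we show that, almost surely, the error of the sample median is at most $\rho(ca_n)$ for all large $n$ if $c>1$, and at least $\rho(ca_n)$ infinitely often if $c<1$. No hypothesis on the distribution is needed. In fact, the transition is located up to a term of order $\log\log\log n$ under the square root. The main new ingredient is a geometric property of spatial quantiles, (P-2) below, which takes the place of the ordering of the real line.

Section 2 introduces the median, its quantiles and the function $\rho$. The exact rate is established in Section 3 and extended to infinite dimensions in Section 4. It is evaluated for several classes of distributions in Section 5, and Section 6 closes with some open questions.

\section{The $d_\theta$-median of a random interval and its quantile regions}

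A nonempty compact interval $K$ is determined by its mid-point $\midp K$ and its radius $\spr K\ge0$. For $\theta>0$, the $d_\theta$ metric is
$$d_\theta(K,K')=\sqrt{(\midp K-\midp K')^2+\theta(\spr K-\spr K')^2}.$$
Thus $K\mapsto(\midp K,\sqrt\theta\,\spr K)$ is an isometry onto a closed half-plane of $\R^2$, and a random interval is a random vector with values in that half-plane.

More generally, let $X$ be a random element of a separable real Hilbert space $(\HH,|\cdot|)$ that is not a.s.\ constant, and let $X_1,X_2,\dots$ be independent copies of it. We write $P$ for the law of $X$, $P_n$ for the empirical measure of $X_1,\dots,X_n$, and $Pf$, $P_nf$ for the integrals of a function $f$. Put $\Phi(h)=E(|X-h|-|X|)$, which is always finite. The following quantiles are those of Chaudhuri (1996) and Koltchinskii (1997).

\begin{definition}
For $|u|<1$, the \emph{quantile set} $Q(u)$ is the set of minimizers of $\Phi(h)-\ip uh$ over $h\in\HH$. The set of \emph{medians} is $M=Q(0)$. The set $M_n$ of \emph{sample medians} consists of the minimizers of $\sum_{i\le n}|X_i-h|$.
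\end{definition}

The function $\Phi$ is convex and Lipschitz, and $\Phi(h)\ge|h|-2E\min(|X|,|h|)$. Hence each $Q(u)$ is nonempty, closed and convex, and $\bigcup_{|u|\le t}Q(u)$ is bounded for $t<1$.

Projecting an outside point onto a closed convex set strictly reduces its distance to every point of the set. So $M$ and, a.s., $M_n$ lie in the closed convex hull of the support of $P$. For a random interval, they are therefore exactly the sets of population and sample $d_\theta$-medians. For the same reason we may, after a translation, replace $\HH$ by the closed affine hull of the support. We do so throughout, and write $k=\dim\HH$. For random intervals, $k$ is $1$ or $2$.

\begin{definition}
A \emph{sign function at} $h\in\HH$ is a map $s:\HH\to\HH$ with $s(x)=(h-x)/|h-x|$ for $x\ne h$ and $|s(h)|\le1$.
\end{definition}

By dominated convergence, $\Phi-P(\{h\})|\cdot-h|$ is Gateaux differentiable at $h$, with derivative $E[(h-X)/|h-X|;X\neq h]$. The subgradients of $\Phi$ at $h$ are thus the vectors $Ps$, with $s$ a sign function at $h$. Consequently, $h\in Q(u)$ if and only if $Ps=u$ for one such $s$, and $h\in M_n$ if and only if $P_ns=0$ for one such $s$ (cf.\ Kemperman 1987).

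\begin{lemma}
Let $s,s'$ be sign functions at $h$ and at $h'=h+\ell f$, where $\ell>0$ and $|f|=1$. Put $D(x)=|h-x|$ and $D'(x)=|h'-x|$. At every point of $\HH$,
\begin{align}
\ell f&=(D'-D)s+D'(s'-s),\label{id}\\
\ip{s'-s}{f}&\ge\frac{D+D'}{2\ell}\,|s'-s|^2.\label{mon}
\end{align}
Moreover, any two sign functions, at distinct points or not, satisfy
\begin{equation}\label{coc}
P|s'-s|^2\le2|Ps'-Ps|.
\end{equation}
\end{lemma}

\begin{proof}
We have $\ell f=D's'-Ds$, which is \eqref{id}. Since $D|s|^2=D$ and $D'|s'|^2=D'$, we also get $\ell\ip{s'-s}f=(D+D')(1-\ip s{s'})$, and \eqref{mon} follows. As $D+D'\ge\ell$, integration gives \eqref{coc} for distinct points. Two sign functions at the same point differ only there, by a vector of norm at most $2$, so \eqref{coc} holds for them too.
\end{proof}

In particular, $\ip{u'-u}{h'-h}\ge0$ whenever $h\in Q(u)$ and $h'\in Q(u')$. If $Q(u)$ contains two points, then \eqref{coc} and \eqref{id} force $X$ to lie a.s.\ on the line through them. Hence $Q(u)$ is a singleton when $k\ge2$, as is well known.

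Fix $m\in M$ and a sign function $s_0$ at $m$ with $Ps_0=0$. Put $D_0(x)=|m-x|$ and
$$V=-s_0(X),\qquad \overline V_n=-P_ns_0,\qquad\Sigma=E[V\otimes V].$$
By \eqref{coc}, $V$ does not depend on these choices, up to a null set. The operator $\Sigma$ has trace at most $1$. It is injective, because $\ip Vw=0$ a.s.\ implies $\ip{X-m}w=0$ a.s. Let $\EE=\{\Sigma^{1/2}w:|w|\le1\}$, a compact ellipsoid contained in the unit ball.

\begin{definition}
The \emph{quantile radius} of $X$ is the nondecreasing function
$$\rho(t)=\sup\{\dist(h,M):\ h\in Q(u),\ u\in t\EE\},\qquad0\le t<1.$$
\end{definition}

The graph of $Q$ is closed. So, for $k<\infty$, the supremum is attained and $\rho(t)\to0$ as $t\to0$. For non-collinear distributions, the usual quadratic growth of $\Phi$ gives more.

\begin{lemma}\label{lin}
If $2\le k\le\infty$, there is $c_0>0$ such that $|u|\ge c_0\min(1,|h-m|)$ whenever $h\in Q(u)$. In particular, $\rho(t)=O(t)$ as $t\to0$.
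\end{lemma}

\begin{proof}
Let $h=m+re$ with $r>0$ and $|e|=1$, and let $s$ be a sign function at $h$ with $Ps=u$. By \eqref{id}, $D|s-s_0|\ge r\dist(e,\R s_0)$. Using \eqref{mon} and $D\le r+D_0$, we obtain
$$\ip{s-s_0}e\ge\frac{r\dist(e,\R s_0)^2}{2(r+D_0)}\ge\frac{\min(1,r)}2\cdot\frac{\dist(e,\R s_0)^2}{1+D_0}.$$
The integral of the last fraction over $\{x\ne m\}$ is $\operatorname{tr}\Gamma-\ip{\Gamma e}e$, where $\Gamma=E[V\otimes V/(1+|X-m|);X\ne m]$. This is at least the second largest eigenvalue of $\Gamma$, which is positive since $k\ge2$.
\end{proof}

\section{Exact rate of consistency of the sample $d_\theta$-median}

For $\lambda\in\R$ and large $n$, define
$$\phi_n(\lambda)=\sqrt{2\log\log n+\lambda\log\log\log n},\qquad t_n(\lambda)=\phi_n(\lambda)/\sqrt n.$$

\begin{theorem}\label{main}
Let $X$ be any non-constant random interval or, more generally, let $1\le k<\infty$.
\begin{itemize}
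\item[(i)] If $\lambda>k+2$, then almost surely
$$\max_{h\in M_n}\dist(h,M)\le\rho(t_n(\lambda))\quad\text{for all large }n.$$
\item[(ii)] If $\lambda\le-3k$, then almost surely
$$\min_{h\in M_n}\dist(h,M)\ge\rho(t_n(\lambda))\quad\text{for infinitely many }n.$$
\end{itemize}
In particular, (i) holds with $\rho(ca_n)$ on the right for every $c>1$, and (ii) for every $0<c<1$.
\end{theorem}

Since $\rho(t)\to0$, part (i) contains the theorem of Sinova and Van Aelst (2015).

\begin{proof}
The proof rests on three properties. We list them, deduce the theorem, and then verify them one by one.

\medskip
\noindent\emph{Property (P-1)} Let $1\le k\le\infty$. Almost surely, for all large $n$, each $h\in M_n$ belongs to $Q(u)$ for some $u$ with $|u-\overline V_n|\le n^{-3/5}$.

\medskip
\noindent\emph{Property (P-2)} Let $h\in Q(u)\setminus M$ with $|u|\le t$. Write $h=m+re$, where $m$ is the point of $M$ nearest to $h$, $r>0$ and $|e|=1$. If $0<\eta\le1$, $|u'|<1$ and
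$$|u'-u-\eta te|\le\eta^2t/512,$$
then $\dist(h',M)\ge r$ for every $h'\in Q(u')$.

\medskip
\noindent\emph{Property (P-3)} Let $Y_1,Y_2,\dots$ be i.i.d.\ bounded centred vectors in $\R^N$ with identity covariance, and let $T_n=n^{-1/2}\sum_{i\le n}Y_i$.
\begin{itemize}
\item[(a)] If $\lambda>N+2$, then a.s.\ $|T_n|\le\phi_n(\lambda)$ for all large $n$.
\item[(b)] Let $\phi_n=\phi_n(-3N)$ and $\kappa>0$, and let $w_n\in\R^N$ be nonrandom with $|w_n|\le\phi_n+O(1/\phi_n)$. Then a.s.\ $|T_n-w_n|\le\kappa\phi_n^{-3}$ for infinitely many $n$.
\end{itemize}

We apply (P-3) with $N=k$ and $T_n=\sqrt n\,\Sigma^{-1/2}\overline V_n$. For (i), take $k+2<\lambda'<\lambda$. Almost surely, for large $n$, the vectors $u$ in (P-1) satisfy
$$|\Sigma^{-1/2}u|\le t_n(\lambda')+\|\Sigma^{-1/2}\|\,n^{-3/5}\le t_n(\lambda).$$
Thus $u\in t_n(\lambda)\EE$, and (i) follows from the definition of $\rho$.

For (ii) it suffices to take $\lambda=-3k$. Write $\phi_n$ and $t_n$ for the corresponding sequences. We may assume $\rho(t_n)>0$ for all large $n$, as otherwise there is nothing to prove. Choose nonrandom $u_n\in t_n\EE$ and $h_n\in Q(u_n)$ with $\dist(h_n,M)=\rho(t_n)$. Note that $|u_n|\le t_n$, and let $e_n$ be the unit vector attached to $h_n$ in (P-2). Set
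$$\eta_n=\phi_n^{-2},\qquad w_n=\sqrt n\,\Sigma^{-1/2}(u_n+\eta_nt_ne_n).$$
Then $|w_n|\le\phi_n+\|\Sigma^{-1/2}\|/\phi_n$. By (P-3b) and $\|\Sigma^{1/2}\|\le1$, almost surely
$$|\overline V_n-u_n-\eta_nt_ne_n|\le\frac{\phi_n^{-3}}{1024\sqrt n}=\frac{\eta_n^2t_n}{1024}$$
for infinitely many $n$. The right-hand side eventually exceeds $n^{-3/5}$. For all large $n$ in this subsequence, (P-1) and (P-2) give $\dist(h',M)\ge\rho(t_n)$ for every $h'\in M_n$. This proves (ii).

It remains to verify the three properties.

\medskip
\noindent\emph{(P-1)} This is a rough linearization in the tradition of Bahadur (1966) and Koltchinskii (1997), and we do not optimize its exponent. Gnettner \emph{et al.} (2026) prove dimension-invariant uniform consistency of empirical averages of signs, whereas here we need to control their increments near the median. Put $\varepsilon_n=\sqrt{\log n/n}$, and let $C$ denote absolute constants. We claim that a.s., for all large $n$ and all sign functions $s$,
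\begin{equation}\label{osc}
|(P_n-P)(s-s_0)|\le C\big(\varepsilon_n|Ps|^{1/4}+\varepsilon_n^2\big).
\end{equation}
Given this, let $h\in M_n$, let $s$ be a sign function at $h$ with $P_ns=0$, and put $u=Ps$. Then $u-\overline V_n=-(P_n-P)(s-s_0)$. The compact law of the iterated logarithm for bounded centred variables in a Hilbert space (Ledoux and Talagrand 1991, Chapter 8) states that
\begin{equation}\label{clil}
\dist(\overline V_n/a_n,\EE)\longrightarrow0\quad\text{a.s.}
\end{equation}
Since $|u|\le1$, a first use of \eqref{osc} gives $|u|=O(\varepsilon_n)$. A second use gives $|u-\overline V_n|=O(\varepsilon_n^{5/4})=o(n^{-3/5})$, uniformly in $h\in M_n$. As $h\in Q(u)$, this is (P-1).

To prove \eqref{osc}, we start on the line. If $\nu_n$ is the empirical measure of $n\ge2$ observations from any law $\nu$ on $\R$, then with probability at least $1-n^{-4}$,
\begin{equation}\label{oned}
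|\nu_n(I)-\nu(I)|\le C\big(\varepsilon_n\sqrt{\nu(I)}+\varepsilon_n^2\big)\quad\text{for all intervals }I.
\end{equation}
Indeed, the quantile transformation reduces this to the uniform law on $[0,1]$. There one applies Bernstein's inequality to the $O(n^2)$ intervals with endpoints in $n^{-1}\mathbb Z$, and encloses any other interval between two of these whose lengths differ by at most $2/n$.

Next, let $(b_j)$ be an orthonormal basis of $\HH$, and let $g_j$ be independent standard normal variables on an auxiliary space with probability $\gamma$ and expectation $E_\gamma$. Put $W(x)=\sum_jg_j\ip x{b_j}$, with value $0$ where the series diverges. For $|v|\le1$, put $\chi(v)=|v|\sgn W(v)$. For $w\in\HH$ and $|v|,|v'|\le1$,
\begin{equation}\label{gauss}
E_\gamma[W(w)\chi(v)]=\sqrt{2/\pi}\,\ip wv,\qquad E_\gamma|\chi(v)-\chi(v')|\le2|v-v'|.
\end{equation}
The first identity is classical and follows by regressing $W(w)$ on $W(v)$. The inequality is clear if $v$ or $v'$ vanishes. Otherwise the signs of $W(v)$ and $W(v')$ differ with probability $\alpha/\pi$, where $\alpha$ is the angle between $v$ and $v'$. The expectation is then at most $\big||v|-|v'|\big|+\min(|v|,|v'|)\,2\alpha/\pi$, and each term is at most $|v-v'|$.

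Let $B_n$ be the set of values of $(g_j)$ for which \eqref{oned} fails for the sample $W(X_1),\dots,W(X_n)$. Failure is a jointly measurable event, since it suffices to test intervals with rational endpoints. By Fubini's theorem, $E\gamma(B_n)\le n^{-4}$. So a.s.\ $\gamma(B_n)\le n^{-2}$ for all large $n$.

Fix such a sample and such an $n$, and any sign function $s$, at $h$ say. Let $\tau:\R\to[-1,1]$ equal $1$ to the left of $W(h)$, $-1$ to its right, and $\chi(s(h))$ at $W(h)$. Define $\tau_0$ likewise from $s_0$. For each fixed $x$ we have $\chi(s(x))=\tau(W(x))$ and $\chi(s_0(x))=\tau_0(W(x))$, $\gamma$-a.s. Hence, by Fubini's theorem, $\gamma$-a.s.,
$$Z:=(P_n-P)(\chi\circ s-\chi\circ s_0)=(\nu_n-\nu)(\tau-\tau_0),$$
where $\nu$ and $\nu_n$ are the images of $P$ and $P_n$ under $W$. The function $\tau-\tau_0$ has constant sign, and the sets $\{|\tau-\tau_0|>y\}$, $0<y<2$, are intervals. Integrating \eqref{oned} over $y$ and using the Cauchy--Schwarz inequality, we find that outside $B_n$,
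$$Z^2\le C\big(\varepsilon_n^2\,P|\chi\circ s-\chi\circ s_0|+\varepsilon_n^4\big).$$
On $B_n$ we use $|Z|\le4$. Now \eqref{gauss} and \eqref{coc} give
$$E_\gamma Z^2\le C\big(\varepsilon_n^2P|s-s_0|+\varepsilon_n^4\big)\le C\big(\varepsilon_n^2|Ps|^{1/2}+\varepsilon_n^4\big).$$
Finally, for every unit vector $w$,
$$\sqrt{2/\pi}\,\ip w{(P_n-P)(s-s_0)}=E_\gamma[W(w)Z]\le(E_\gamma Z^2)^{1/2},$$
which proves \eqref{osc}.

\medskip
\noindent\emph{(P-2)} Note that $t>0$, and put $\delta=\eta^2/512$. Suppose that $\dist(h',M)<r$. Since $M$ lies in the half-space $\{y:\ip{y-m}e\le0\}$, we have $\ip{h'-m}e<r$. Thus $h'=h+\ell f$ with $\ell>0$, $|f|=1$ and $\ip ef<0$. By monotonicity,
$$0\le\ip{u'-u}f\le\eta t\ip ef+\delta t.$$
It follows that
\begin{equation}\label{tang}
-\tfrac12\le\ip ef<0,\qquad\ip{u'-u}f\le\delta t.
\end{equation}
This is impossible if $k=1$. So $k\ge2$ and $M=\{m\}$. Then $r^2>|h'-m|^2\ge r^2-r\ell+\ell^2$, whence $\ell<r$.

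Let $s,s'$ be sign functions at $h,h'$ with $Ps=u$ and $Ps'=u'$, and let $A=128/\eta$. We show that at every point of $\HH$,
\begin{equation}\label{key}
|s'-s|\le A\ip{s'-s}f+\frac{32}A\ip{s-s_0}e.
\end{equation}
Both terms on the right are nonnegative by \eqref{mon}. So we need only consider a point where $|s'-s|>A\ip{s'-s}f$. There \eqref{mon} gives
\begin{equation}\label{small}
|s'-s|<\frac{2\ell}{A(D+D')}\le\frac2A\min\Big(1,\frac rD\Big)\le\frac{4r}{A(r+D)}.
\end{equation}
By \eqref{id} and the first of these inequalities, $\dist(f,\R s)\le D'|s'-s|/\ell\le2/A\le1/2$. Hence $s\ne0$, and the lines $\R s$ and $\R f$ make an angle of at most $\pi/6$. By \eqref{tang}, the lines $\R e$ and $\R f$ make an angle of at least $\pi/3$. Therefore $\dist(e,\R s)\ge1/2$.

Now apply \eqref{id} to the points $h$ and $m$. It reads $-re=(D_0-D)s+D_0(s_0-s)$, so that $D_0|s-s_0|\ge r/2$. By \eqref{mon},
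$$\ip{s-s_0}e\ge\frac{D_0}{2r}|s-s_0|^2\ge\frac r{8D_0}\ge\frac r{8(r+D)}.$$
Together with \eqref{small}, this proves \eqref{key}.

Integrating \eqref{key} and using \eqref{tang}, we arrive at
$$(\eta-\delta)t\le|u'-u|\le A\delta t+\frac{32}A\ip ue\le\frac{\eta t}4+\frac{\eta t}4,$$
which is a contradiction.

\medskip
\noindent\emph{(P-3)} We use two classical results. First, the $Y_i$ can be constructed together with a standard Brownian motion $B$ in $\R^N$ so that $\sum_{i\le n}Y_i=B(n)+O(n^{1/4})$ a.s.\ (Einmahl 1989). Second, let $\phi$ increase to infinity. The event that $|B(t)|\le\sqrt t\,\phi(t)$ for all large $t$ has probability $1$ or $0$ according as
$$\int^\infty\phi(t)^Ne^{-\phi(t)^2/2}\,\frac{dt}t$$
converges or diverges (Kolmogorov's test; see It\^o and McKean 1965, Section 4.12).

For $\phi(t)=\phi_t(\lambda')$, the integral converges exactly when $\lambda'>N+2$. Take $N+2<\lambda'<\lambda$. Since $n^{-1/4}=o(\phi_n(\lambda)-\phi_n(\lambda'))$, part (a) follows.

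For (b), let $n_j=j^j$, so that $n_{j-1}/n_j\le1/j$ and $\phi_{n_j}^2\sim2\log j$. The vectors $G_j=(B(n_j)-B(n_{j-1}))/\sqrt{n_j-n_{j-1}}$ are independent and standard normal. By the law of the iterated logarithm,
$$|T_{n_j}-G_j|=O\big(\sqrt{(\log j)/j}\big)=o(\phi_{n_j}^{-3})\quad\text{a.s.}$$
On the ball with centre $w_{n_j}$ and radius $\kappa\phi_{n_j}^{-3}/2$ we have $|y|^2\le\phi_{n_j}^2+O(1)$. So, for large $j$, the probability that $G_j$ falls in this ball is at least a constant times
$$\phi_{n_j}^{-3N}e^{-\phi_{n_j}^2/2}\asymp\frac1{\log n_j}=\frac1{j\log j}.$$
These numbers have infinite sum, and the second Borel--Cantelli lemma gives (b).
\end{proof}

\begin{remark}
Part (i) fails in general for $\lambda=k+2$. For the uniform law on a ball, $\Sigma=I/k$, and the distance from $Q(u)$ to the centre is a strictly increasing function of $|u|$. Kolmogorov's test diverges for $\phi_t(k+2)+1/\phi_t(k+2)$; it remains valid along the integers, because the oscillation of $B$ on $[n,n+1]$ is a.s.\ $O(\sqrt{\log n})$. By (P-1), the error then exceeds $\rho(t_n(k+2))$ infinitely often.
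\end{remark}

\begin{remark}
The function $\rho$ also limits the accuracy of any other estimator, by the modulus of continuity argument of Donoho and Liu (1991). Let $2\le k<\infty$. Let $h\in Q(u)$, with $u=Ps\in t\EE$, attain $\rho(t)$, and let $\Sigma_s$ be the covariance of $s(X)$. By \eqref{coc}, $\Sigma_s\to\Sigma$ as $t\to0$. For small $t$, the function $1-\ip{\Sigma_s^{-1}u}{s-u}$ is thus the positive $P$-density of a law $P'$. We have $P's=0$, so $P'$ has median $h$, and $\chi^2(P',P)=\ip{\Sigma_s^{-1}u}u\le(1+o(1))t^2$. Take $t=x/\sqrt n$ with $x>0$ fixed. The two-point bound (Tsybakov 2009, Theorem 2.2) shows that every estimator of the median errs by at least $\rho(x/\sqrt n)/2$, with probability at least $e^{-x^2}/4-o(1)$, under $P$ or under $P'$.
\end{remark}

\section{Rate of consistency in infinite dimensions}

Convex sets and fuzzy numbers with metrics of $d_\theta$ type embed isometrically in Hilbert spaces of functions (see Gonz\'alez-Rodr\'{\i}guez \emph{et al.} 2012), so we now let $k=\infty$. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $\Sigma$, and let $\Pi_N$ be the projection onto the orthogonal complement of its first $N$ eigenvectors. For $r>0$, put $\omega_r=r/(r+D_0)$ and $\Lambda(r)=P\omega_r$. We assume that the directions of the observations close to the median are tight, in the sense that
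\begin{equation}\label{T}
\lim_{N\to\infty}\ \limsup_{r\downarrow0}\ \frac{P(\omega_r|\Pi_Ns_0|)}{\Lambda(r)}=0.\tag{T}
\end{equation}

By dominated convergence, \eqref{T} holds if $E|X-m|^{-1}<\infty$, and also if $m$ is an atom. It holds as well if $X=m+RG$, where $E|G|^{-1}<\infty$ and $R>0$ is an arbitrary scalar variable independent of $G$. Indeed, the ratio of $\omega_r(X)$ to $r/(r+R)$ then lies between $\min(1,1/|G|)$ and $\max(1,1/|G|)$. All Gaussian scale mixtures are therefore covered.

\begin{theorem}\label{hilbert}
Let $k=\infty$ and assume \eqref{T}.
\begin{itemize}
\item[(i)] If $c>1$, then a.s.\ $\sup_{h\in M_n}|h-m|\le c\,\rho(ca_n)$ for all large $n$.
\item[(ii)] If $0<c<1$, then a.s.\ $\inf_{h\in M_n}|h-m|\ge c\,\rho(ca_n)$ for infinitely many $n$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $m=0$. The ellipsoid $\EE$ now has empty interior, and we replace (P-2) by two other properties. In both, $e$ and $e_j$ are unit vectors.

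\medskip
\noindent\emph{Property (P-4)} Let $re\in Q(u)$ with $r>0$, and let $h'\in Q(u')$. If $|u'-u-be|\le\delta b$ with $b>0$ and $0<\delta<1$, then $|h'|\ge r(1-\delta)/(1+\delta)$.

\medskip
\noindent\emph{Property (P-5)} Let $0<t_j\to0$, let $(u_j/t_j)$ be relatively compact, and let $r_je_j\in Q(u_j)$. Assume $r_j>0$ and $r_j\ge\kappa\rho(\kappa t_j)$ for a fixed $\kappa\in(0,1]$. Then for each $\delta>0$ there are $L>0$ and $z_j\in L\EE$ with $|z_j-e_j|\le\delta/2$ for all $j$.

\medskip
For (i), fix an outcome for which (P-1) and \eqref{clil} hold. Suppose that, along a subsequence, $r_ne_n\in M_n$ with $|e_n|=1$ and $r_n>c\rho(ca_n)$. Then $r_ne_n\in Q(u_n)$, where $u_n=a_n(v_n+o(1))$ and $v_n\in\EE$. Choose $\delta$ with $(1+\delta)/(1-\delta)=c$, take $L$ and $z_n$ from (P-5) with $\kappa=1$, and put $\eta=(c-1)/L$. The vector $u_n'=a_n(v_n+\eta z_n)$ lies in $ca_n\EE$, and $|u_n'-u_n-\eta a_ne_n|\le\delta\eta a_n$ for large $n$. By (P-4), $\rho(ca_n)\ge r_n/c$, which is a contradiction.

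For (ii), we may assume $\rho(ca_n)>0$ for all large $n$. Choose nonrandom $v_n\in c\EE$ and $r_ne_n\in Q(a_nv_n)$ with $|e_n|=1$ and $r_n\ge\sqrt c\,\rho(ca_n)$. Choose $\delta$ with $(1-\delta)/(1+\delta)=\sqrt c$, take $L$ and $z_n$ from (P-5) with $\kappa=c$, and put $\eta=(1-c)/(2L)$. The nonrandom vectors $y_n=v_n+\eta z_n$ lie in $\frac{1+c}2\EE$. For each $N$, we apply (P-3b) to the first $N$ standardized eigencoordinates of $V$, with $w_n$ formed by the same coordinates of $\sqrt n\,a_ny_n$. This and \eqref{clil} give, a.s.,
$$\liminf_n|(I-\Pi_N)(\overline V_n/a_n-y_n)|=0,\qquad\limsup_n|\Pi_N(\overline V_n/a_n-y_n)|\le2\sigma_{N+1}.$$
Letting $N\to\infty$, we get $\liminf_n|\overline V_n/a_n-y_n|=0$ a.s. By (P-1), for infinitely many $n$, every $h'\in M_n$ belongs to some $Q(u')$ with $|u'-a_nv_n-\eta a_ne_n|\le\delta\eta a_n$. Then (P-4) gives $|h'|\ge\sqrt c\,r_n\ge c\rho(ca_n)$.

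We finish by verifying the two properties.

\medskip
\noindent\emph{(P-4)} By monotonicity, $(1+\delta)b|h'|\ge\ip{u'-u}{h'}\ge\ip{u'-u}{re}\ge(1-\delta)br$.

\medskip
\noindent\emph{(P-5)} Let $r>0$, and let $s$ be a sign function at a point $h$ with $|h|\le r$. Then
\begin{equation}\label{four}
|s-s_0|\le4\omega_r,\qquad\text{and so}\qquad|Ps|\le4\Lambda(r).
\end{equation}
For $h=0$ this is clear. For $h\ne0$, \eqref{mon} gives $|s-s_0|\le2|h|/(D+D_0)\le2\min(1,r/D_0)$.

Now let $h=re$, and write $b=|\Pi_Ne|$ and $y=|\Pi_Ns_0|$. By \eqref{id}, $D(s-s_0)=re-(D-D_0)s_0$, where $|D-D_0|\le r$. At points where $y<b$ we have $D>0$, since $D=0$ implies $s_0=-e$. There
$$\ip{s-s_0}{\Pi_Ne}\ge\frac rD\,b(b-y)\ge\omega_r\,b(b-y).$$
At points where $y\ge b$, the left-hand side is at least $-4\omega_rb$ by \eqref{four}. In both cases it is at least $\omega_r(b^2-5y)$. Integration gives
\begin{equation}\label{tail}
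|\Pi_Ne|^2\le\frac{|\Pi_NPs|+5P(\omega_r|\Pi_Ns_0|)}{\Lambda(r)}.
\end{equation}

We apply this to $r_je_j$. The set $\kappa t_j\EE$ contains a vector of norm $\kappa\sigma_1t_j$, whose quantile has norm at most $r_j/\kappa$. By \eqref{four},
$$\kappa\sigma_1t_j\le4\Lambda(r_j/\kappa)\le4\Lambda(r_j)/\kappa.$$
Moreover, $r_j\to0$ by Lemma \ref{lin}, and $\sup_j|\Pi_Nu_j|/t_j\to0$ as $N\to\infty$ by relative compactness. Thus \eqref{tail} and \eqref{T} give $\lim_N\limsup_j|\Pi_Ne_j|=0$, so $(e_j)$ is relatively compact. Since $\Sigma$ is injective, the sets $L\EE$ increase to a dense subspace of $\HH$, and (P-5) follows.
\end{proof}

\section{Explicit rates for some classes of distributions}

Let $2\le k\le\infty$, choose any $\widehat m_n\in M_n$, and put $\Delta_n=|\widehat m_n-m|$. For a random interval, $\Delta_n$ is the $d_\theta$-distance between the sample and population $d_\theta$-medians. Under the hypotheses of either theorem,
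\begin{equation}\label{rv}
\limsup_n\frac{\Delta_n}{\rho(a_n)}=1\quad\text{a.s., whenever $\rho$ is positive and regularly varying at }0.
\end{equation}
Let $p=P(\{m\})$ and $\mu=E[V;X\ne m]$. Since $Ps_0=0$, we have $|\mu|\le p$.

\begin{corollary}
The following statements hold almost surely.
\begin{itemize}
\item[(a)] For every distribution with $k\ge2$, $\Delta_n=O(a_n)$.
\item[(b)] If $|\mu|<p$, then $\Delta_n=0$ for all large $n$.
\end{itemize}
Assume further that $E[|X-m|^{-1};X\ne m]<\infty$, and put $H=E[(I-V\otimes V)/|X-m|;X\ne m]$.
\begin{itemize}
\item[(c)] If $p=0$, then $\limsup_n\Delta_n/a_n=\|H^{-1}\Sigma^{1/2}\|$.
\item[(d)] If $|\mu|=p>0$ and $e=\mu/p$, then $\limsup_n\Delta_n/a_n=|\Sigma^{1/2}e|/\ip{He}e$.
\end{itemize}
\end{corollary}

Case (b) is the familiar exact recovery of a sharp minimum, and (c) is the regular case. Together with (d), they cover every non-collinear random interval with finitely many values.

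\begin{proof}
Part (a) follows from (P-1), \eqref{clil} and Lemma \ref{lin}. The subgradients of $\Phi$ at $m$ form the closed ball with centre $-\mu$ and radius $p$. In case (b) this ball is a neighbourhood of $0$, so $Q(u)=\{m\}$ for small $u$, and (P-1) applies.

In cases (c) and (d), condition \eqref{T} holds if $k=\infty$, and $H$ is boundedly invertible by the proof of Lemma \ref{lin}. Let $m+re'\in Q(u)$ with $r\ge0$ and $|e'|=1$, and let $u\to0$, so that $r=O(|u|)$. Let $s$ be a sign function at this point with $Ps=u$. Away from $m$, Taylor's formula gives
$$s-s_0=\frac r{D_0}(I-s_0\otimes s_0)e'+O\Big(\frac r{D_0}\min\Big(1,\frac r{D_0}\Big)\Big),$$
with an absolute constant. By dominated convergence, if $r>0$,
$$u=pe'-\mu+rHe'+o(r).$$
In case (c) this yields $re'=H^{-1}u+o(|u|)$, so $\rho(t)\sim\|H^{-1}\Sigma^{1/2}\|\,t$.

In case (d) it yields $e'-e=O(|u|)$, and so $\ip{e'-e}e=-|e'-e|^2/2=O(|u|^2)$. Hence $\ip ue=r\ip{He}e+o(|u|)$ if $r>0$. If $r=0$, then $|u+pe|\le p$, so $\ip ue\le0$. In both situations $r=\max(\ip ue,0)/\ip{He}e+o(|u|)$, and therefore $\rho(t)\sim t\,|\Sigma^{1/2}e|/\ip{He}e$. Now apply \eqref{rv}.
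\end{proof}

\begin{example}
Let $\theta=1$, $\midp X=R\cos\Theta$ and $\spr X=1+R\sin\Theta$. Here $\Theta$ is uniform on $[0,2\pi)$, and $R\in(0,1]$ is independent of $\Theta$ with distribution function $F$. The $d_\theta$-median is $[-1,1]$, and $\Sigma=I/2$.

Let $\psi(y)$, $y\geq 0$, be the derivative of $y\mapsto E|(y-\cos\Theta,\sin\Theta)|$. It increases continuously and strictly from $0$ to $1$, and $\psi(y)\sim y/2$ as $y\to0$. By symmetry, $\nabla\Phi(m+re)=g(r)e$ for unit vectors $e$, where
$$g(r)=E\psi(r/R)=\int_0^\infty F(r/y)\,d\psi(y).$$
Hence $\rho(t)=g^{-1}(t/\sqrt2)$, and Theorem \ref{main} gives the following almost sure limits.
\begin{itemize}
\item Let $F(r)=r^\beta$ on $(0,1]$, with $0<\beta<1$. Then $g(r)\sim c_\beta r^\beta$ with $c_\beta=\int_0^\infty y^{-\beta}d\psi(y)$, and
$$\limsup_n a_n^{-1/\beta}\Delta_n=(\sqrt2\,c_\beta)^{-1/\beta}.$$
\item Let $R$ be uniform. Then $g(r)=r\int_r^\infty\psi(y)y^{-2}dy\sim\frac r2\log(1/r)$, and
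$$\limsup_n\frac{\log n}{a_n}\,\Delta_n=2\sqrt2.$$
\item Let $F(r)=1/(1+\log(1/r))$ on $(0,1]$. Then $F(r/y)/F(r)$ tends to $1$ and is bounded by $1+\max(0,\log(1/y))$. So $g(r)\sim1/\log(1/r)$, and
$$\liminf_n a_n\log(1/\Delta_n)=\sqrt2.$$
\end{itemize}
In the last case, $\rho(ca_n)/\rho(a_n)$ tends to $0$ or $\infty$ for every $c\ne1$. This is why the constant in Theorem \ref{main} is placed inside $\rho$.
\end{example}

\section{Concluding remarks}

We have replaced the strong consistency of the sample $d_\theta$-median by an exact almost sure rate that holds for every random interval. One population quantity, the quantile radius, governs the regular, atomic, singular and non-unique cases alike.

Two questions are left open. For $k\ge2$, we do not know the largest value of $\lambda$ for which Theorem \ref{main}(ii) holds for all distributions, and $-3k$ is unlikely to be optimal. In infinite dimensions, we do not know whether condition \eqref{T}, or the outer factor $c$, can be removed from Theorem \ref{hilbert}.

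\end{document}
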